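# How Many Tasks Does a Curriculum Need? A Minimax Perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

A curriculum leads to a target through $T$ tasks, each related only to its predecessor. It is natural to expect that a learner must work through all of them. We show that, under the $(r,\alpha)$ condition of Arora, Wang and Zhang, every convex Lipschitz curriculum can be shortened exponentially. With equal radii and Lipschitz constants, biased regularized training on $O(\log T\log\log T)$ randomly chosen tasks learns the target, in any dimension and with the same order of examples per task. This is optimal. The previous bound is linear in $T$, and training on the target alone is quadratic. For arbitrary radii and Lipschitz constants, we determine the minimax total sample complexity up to a factor depending only on $\alpha$. Both randomness and convexity are essential. A sub-curriculum fixed in advance needs nearly linear length to be competitive, and nonconvex curricula need $\Omega(T)$ tasks' worth of data even in three dimensions.

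## 1 Introduction

Curriculum learning [Bengio et al., 2009] reaches a hard task through a sequence of easier ones. Unlike ordinary transfer learning, it asks only that neighboring tasks be related [Pentina et al., 2015]. The first task may say almost nothing about the last.

Arora et al. [2025] formalize this with the $(r,\alpha)$ condition: within distance $r$ of any good predictor for one task lies a better predictor for the next. For convex $\rho$-Lipschitz losses, they reach excess risk $\epsilon$ with about $n_\star=(r\rho/\epsilon)^2$ examples from each task, or $Tn_\star$ in total. They give no lower bounds. It therefore remains open how much a curriculum can help, and how many of its tasks are responsible.

Skipping tasks looks harmful. Keeping every $m$-th task multiplies the radius by $m$ and the examples per task by $m^2$, so the total grows. We show that this reasoning fails when the tasks are chosen at random. Any particular task may be too flat to guide a distant learner. However, a flat task has many near-optimal predictors, and the condition obliges the next task to serve all of them. Hence either most tasks are informative, or the good predictors spread until they reach the learner.

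Earlier analyses of task sequences train on every task along the path. This includes homotopy methods [Gargiani et al., 2020], optimization under drift [Cutler et al., 2021] and cascaded transfer [Campagne et al., 2026], which also use curvature or contraction assumptions. Xu and Tewari [2022] and Cohen et al. [2024] prove minimax bounds for learners that choose which task to sample. We adopt their protocol, but their problems are linear regression and mean estimation, without a chain of tasks. Large gains from curricula are also known for particular targets, such as parities [Abbe et al., 2023] and semiautomata [Rajaraman et al., 2026]. Our contributions are as follows.

1. We show that a random sub-curriculum with $O(\log T\log\log T)$ tasks can replace any convex curriculum (Theorem 4.1). No task is assumed to be strongly convex, smooth or sharp.
2. We prove a matching lower bound against all adaptive learners, for every sequence of radii and Lipschitz constants (Theorem 4.2). This determines the worst-case benefit of a convex curriculum.
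3. We show that a fixed choice of tasks cannot achieve this (Theorem 4.4). Neither can transfer from a bounded number of tasks, however they are chosen (Theorem 4.5).
4. We show that nonconvex curricula cannot be shortened (Theorem 5.1).

The table summarizes the case of equal radii and Lipschitz constants, with $\alpha$ fixed and success probability $3/4$.

| Losses | Learner | Total examples, in units of $n_\star$ |
|---|---|---|
| convex | target only | $\Theta(T^2)$ |
| convex | any $k$ tasks fixed in advance | $\Omega(T^2/k^2)$ |
| convex | all tasks [Arora et al., 2025] | $\tilde O(T)$ |
| convex | best that visits $k$ tasks, $k$ constant | $T^{\Theta(1/k)}$ |
| convex | **best possible** | $\Theta(\log T\log\log T)$ |
| nonconvex, in $\mathbb R^3$ | best possible | $\tilde\Theta(T)$ |

Several of our tools are borrowed. Using the derivative of a monotone quantity at a typical parameter is the monotonicity trick of Struwe [1988]. The link between slopes and distances between sublevel sets is standard in work on error bounds [Bolte et al., 2010, Yang and Lin, 2018]. SGD with biased regularization appears in Denevi et al. [2019], and estimation of proximal points by SGD in Asi et al. [2021]. Our tail bound follows the style of Harvey et al. [2019]. The entropy in our formula parallels the gap entropy of best-arm identification [Chen et al., 2017].

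**Paper Organization.** Section 2 gives the model. Section 3 analyzes a single random task. Section 4 gives the upper and lower bounds for convex curricula, and Section 5 treats nonconvex ones. The appendices contain the full proofs.

## 2 Problem Setup

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $\operatorname{dist}$ for distance to a set, and $(x)_+=\max\{x,0\}$. In formal statements, $O$, $\Omega$ and $\Theta$ hide only universal constants.

**Multi-task Curriculum.** Task $t\in\{1,\dots,T\}$ has a distribution $\mathcal D_t$ and a loss $\ell_t(z;w)$ that is $\rho_t$-Lipschitz in $w\in\mathbb R^d$. Its population risk is finite and bounded below. Its excess risk is
$$F_t(w)=\mathbb E_{z\sim\mathcal D_t}\ell_t(z;w)-\inf_{w'}\mathbb E_{z\sim\mathcal D_t}\ell_t(z;w').$$
Task $T$ is the target. The curriculum is *convex* if every $\ell_t(z;\cdot)$ is convex.

**$(r,\alpha)$ Condition.** Fix a starting point $w_0$, radii $r_t>0$, an accuracy $\epsilon>0$ and $\alpha\in[0,1)$. Put $\beta=(1-\alpha)/2$. We assume that some point within $r_1$ of $w_0$ has $F_1\le\alpha\epsilon$, and that for $t\ge2$,
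$$F_{t-1}(w)\le\epsilon\quad\Longrightarrow\quad\min_{\|w'-w\|\le r_t}F_t(w')\le\alpha F_{t-1}(w).\tag{1}$$

Arora et al. display this inequality for all $w$, and explain that it is needed only where the excess risk is small. Our upper bounds hold under either version. Our lower bounds concern (1).

The unrestricted version is much stronger. It gives $F_t\le\alpha F_{t-1}+\rho_tr_t$ everywhere, which for convex tasks forces $F_t$ to be $\alpha^{t-1}\rho_1$-Lipschitz. It thus excludes even slowly moving translates of one nonconstant convex risk.

**Learners.** A learner knows $T$, $w_0$, $(r_t)$, $(\rho_t)$, $\alpha$, $\epsilon$ and a confidence parameter $\delta$. It repeatedly selects a task $t$ and observes the function $\ell_t(z;\cdot)$ for a fresh $z\sim\mathcal D_t$. Its selections and stopping time may be adaptive and randomized.

The learner is *correct* on a class of curricula if its output has $F_T(\widehat w)\le\epsilon$ with probability at least $1-\delta$ on each of them. Its *cost* is the worst-case expected total number of examples. Throughout, we assume
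$$\delta\le\tfrac14,\qquad \epsilon\le\tfrac1{512}\big(\min_t r_t\big)\big(\min_t\rho_t\big).\tag{2}$$
The *uniform case* is $r_t=r$ and $\rho_t=\rho$ for all $t$. There we write $n_\star=(r\rho/\epsilon)^2$ and $\Lambda=\log_2(2T)$.

**Biased Regularization.** Define the proximal point
$$P_{t,\lambda}(x)=\operatorname*{argmin}_w\ \frac{F_t(w)}{\rho_t}+\frac{\|w-x\|^2}{2\lambda}.$$
The routine $\mathrm{Fit}(t,x,\lambda,n)$ estimates it from $n$ fresh examples of task $t$. Either of two implementations may be used.

- **Biased RERM.** Minimize $\frac1n\sum_i\ell_t(z_i;w)+\frac{\rho_t}{2\lambda}\|w-x\|^2$.
- **One-pass SGD.** Set $y_1=x$ and $y_{k+1}=x-\frac\lambda k\sum_{i\le k}g_i$, where $g_i\in\rho_t^{-1}\partial\ell_t(z_i;y_i)$. Return $y_{n+1}$.

**Complexity of a Curriculum.** Let
$$R_t=\sum_{s\ge t}r_s,\qquad W_t=\sum_{s\ge t}\frac{\epsilon}{\rho_s},\qquad R_{T+1}=W_{T+1}=0.$$
Here $R_t$ is the remaining distance, and $W_t$ counts the remaining tasks with more weight on easy ones. For $j=0,1,2,\dots$ put
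$$L_j=2^{-j}R_1,\qquad \tau_j=\min\{t:R_{t+1}<L_j\},\qquad V_j=W_{\tau_j},\qquad a_j=(L_j/V_j)^2 .$$
The $a_j$ eventually decay geometrically. Define
$$H_\delta(a)=\sum_j a_j\ln\frac{\sum_ia_i}{\delta a_j}=\min\Big\{\sum_ja_j\ln\frac1{\delta_j}\ :\ \delta_j>0,\ \sum_j\delta_j\le\delta\Big\}.\tag{3}$$
The second equality is Gibbs' inequality. We use the same notation for other positive summable families.

## 3 Warm-up: Learning from One Random Task

We place the tasks on a clock $u$ that runs down from $W_1$ to $0$. Let $t(u)$ be the task with $W_{t+1}<u\le W_t$, and let $t(0)=T$. With $t=t(u)$, define
$$C_u=\{w:F_t(w)\le\alpha\epsilon+\beta\rho_t(W_t-u)\},\qquad \psi(u,x)=\operatorname{dist}(x,C_u)+R_{t+1}.$$
As the clock passes through a task, the level defining $C_u$ rises from $\alpha\epsilon$ to $(\alpha+\beta)\epsilon$. In this section and the next, curricula are convex.

**Lemma 3.1.** Each $C_u$ is nonempty, closed and convex. The function $\psi$ is nondecreasing in $u$ and $1$-Lipschitz in $x$, and $\psi(W_1,w_0)\le R_1$.

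The next lemma is the main observation of the paper.

**Lemma 3.2.** Fix $x$, an interval $[v,v+h]\subseteq[0,W_1]$ with $h>0$, and numbers $D>0$ and $q\in(0,1)$. Draw $u$ uniformly from the interval, and let $p=P_{t(u),\lambda}(x)$ with $\lambda=D^2/(\beta qh)$. Then $\psi(v,p)\le\psi(v+h,x)$ almost surely, and with probability at least $1-q$,
$$\psi(v,p)\le\max\{\psi(v+h,x)-D,\ R_{t(v+h)+1}\}.\tag{4}$$

*Proof Sketch.* The set $C_u$ approaches $x$ at a speed inversely proportional to the slope of the current risk at the point of $C_u$ nearest to $x$. At a typical time, either $\psi$ has already dropped by $D$, or the speed is at most $D/(qh)$. In the second case the slope is large, and the proximal step itself gains $D$. ∎

**Lemma 3.3.** For either implementation, $\widehat w=\mathrm{Fit}(t,x,\lambda,n)$ satisfies
$$\mathbb E\exp\Big(\frac{n\,\|\widehat w-P_{t,\lambda}(x)\|^2}{4\lambda^2}\Big)\le4 .$$

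One random task can therefore do the work of a whole interval of tasks.

**Theorem 3.4.** In the uniform case with $\delta=1/4$ and $1\le k\le\log_2T-1$, there is a correct learner that visits at most $k$ tasks and has cost
$$O\big(\beta^{-2}k^3\ln(2k)\,n_\star T^{4/(k+1)}\big).$$

A single random intermediate task lowers the dependence on $T$ from $T^2$ to $T^{4/3}$. Three intermediate tasks followed by the target give $T^{4/5}$, which already beats the known bound for the full curriculum.

## 4 Curriculum Learning with Many Convex Tasks

### 4.1 Learning from a Random Sub-curriculum

Our algorithm halves the potential $\psi$ in each stage. Its parameters are
$$U_j=\min_{i\le j}2^{-(j-i)/2}V_i,\qquad b_j=\Big(\frac{L_j}{U_j}\Big)^2,\qquad \delta_j=\frac{\delta b_j}{\sum_ib_i},$$
$$m_j=\Big\lceil8\ln\frac2{\delta_j}\Big\rceil,\qquad \lambda_j=\frac{1152L_j^2}{\beta m_jU_j},\qquad n_j=\Big\lceil\frac{4608^2\,b_j}{\beta^2}\Big\rceil .$$
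Let $J$ be the least $j$ with $4L_j\le\beta\epsilon/\rho_T$. We have not optimized the constants.

> **Algorithm 1** Random Sub-curriculum
>
> Set $x=w_0$. For $j=0,\dots,J-1$:
>
> 1. Split $[\frac34U_j,U_j]$ into $m_j$ equal cells.
> 2. For each cell, from right to left, draw $u$ uniformly from the cell and set $x\leftarrow\mathrm{Fit}(t(u),x,\lambda_j,n_j)$.
>
> Return $x$.

Since $U_{j+1}\le U_j/\sqrt2<\frac34U_j$, tasks are visited in their original order. The algorithm is thus that of Arora et al., run on a random subsequence (possibly with repeats) and with different regularization strengths. The subsequence can be drawn before any data are seen.

**Theorem 4.1.** Algorithm 1 is correct on convex curricula in every dimension, and it uses $O(\beta^{-2}H_\delta(a))$ examples. In the uniform case it visits $O(\Lambda\ln(\Lambda/\delta))$ distinct tasks and uses $O(\beta^{-2}n_\star)$ examples per visit.

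*Proof Sketch.* Stage $j$ starts with $\psi\le4L_j$. By Lemma 3.2, each cell has probability at least $1/2$ of lowering $\psi$ by $12L_j/m_j$, down to a floor of $L_j$. By Lemma 3.3, the estimation errors total at most $L_j$ with high probability. The stage therefore ends with $\psi\le2L_j=4L_{j+1}$. ∎

### 4.2 A Matching Lower Bound

**Theorem 4.2.** Let $d\ge\min\{T,\ 1+\log_2(W_1/W_T)\}$. Every learner that is correct on convex curricula in $\mathbb R^d$ has cost $\Omega(H_\delta(a))$. This holds for every $\alpha\in[0,1)$.

*Proof Sketch.* We hide one sign at each of a sparse set of scales $j$. The tasks before scale $j$ carry no information about that sign. The tasks near it reveal the sign after about $a_j$ examples, and later tasks are progressively less informative. The target requires every sign, so the failure probability must be divided among the scales as in (3). ∎

**Corollary 4.3.** For $d$ as above, the minimax cost of convex curriculum learning equals $H_\delta(a)$ up to a factor depending only on $\alpha$. In the uniform case,
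$$H_\delta(a)=\Theta\Big(\frac{r^2\rho^2}{\epsilon^2}\,\Lambda\ln\frac\Lambda\delta\Big).$$
In general,
$$\tfrac13\Psi\ln\tfrac1\delta\ \le\ H_\delta(a)\ \le\ 43\,\Psi\ln\tfrac T\delta,\qquad\text{where }\ \Psi=\sum_{t=1}^T\frac{r_tR_t}{W_t^2}.$$

In particular, a learner with $O(n_\star)$ examples per task must visit $\Omega(\Lambda\ln(\Lambda/\delta))$ tasks.

### 4.3 Fixed Sub-curricula and Transfer from Few Tasks

**Theorem 4.4.** Suppose a learner is correct on convex curricula and samples only from a nonempty set $S$ of tasks fixed in advance. Then, even for $d=1$, its cost is
$$\Omega\bigg(\Big(\frac{R_1}{\sum_{t\in S}\epsilon/\rho_t}\Big)^2\ln\frac1\delta\bigg).$$
In the uniform case this is $\Omega\big(n_\star(T/|S|)^2\ln(1/\delta)\big)$.

To come within polylogarithmic factors of Algorithm 1, a fixed sub-curriculum therefore needs $T/\operatorname{polylog}T$ tasks.

For $S=\{T\}$ the bound is tight at fixed $\alpha$. By (1), the target alone is a one-task curriculum of radius $R_1$, so Theorem 4.1 learns it with $O(\beta^{-2}(R_1\rho_T/\epsilon)^2\ln(1/\delta))$ examples. Up to a factor depending only on $\alpha$, the curriculum thus lowers the minimax cost by the ratio
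$$\frac{(R_1\rho_T/\epsilon)^2\,\ln(1/\delta)}{H_\delta(a)} .$$

The next result shows that the full gain needs many stages.

**Theorem 4.5.** In the uniform case with $d\ge\Lambda$, suppose a learner is correct on convex curricula and never visits more than $k$ distinct tasks. The tasks may be chosen adaptively and at random. Then its cost is $\Omega\big(n_\star T^{1/(32k)}\big)$.

## 5 Shortening a Curriculum without Convexity

**Theorem 5.1.** In the uniform case, for every $\alpha\in[0,1)$, a learner that is correct on all Lipschitz curricula in $\mathbb R^3$ has cost $\Omega\big(Tn_\star\ln(1/\delta)\big)$.

Theorem 5.2 and Corollary 5.3 of Arora et al. [2025] use the $(r,\alpha)$ condition only in the form (1). In $\mathbb R^3$ they give total cost $O\big(\beta^{-2}Tn_\star\ln\frac{Tn_\star}{\beta\delta}\big)$ for constrained ERM on every task. Their nonconvex algorithm is therefore optimal up to a logarithm, at fixed $\alpha$.

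*Proof Sketch.* The risk has a deep well at the origin, which emits a shallower well at every step. The emitted wells drift apart. Under the $s$-th alternative, the well emitted at time $s$ is the deepest. As this well becomes isolated, its extra depth is spread over a wider region and becomes harder to detect. The learner must therefore spend about $n_\star$ examples shortly after every time $s$. ∎

## 6 Conclusion

Under the $(r,\alpha)$ condition, a convex curriculum reduces the dependence of the sample complexity on $T$ from quadratic to nearly logarithmic. A short random subsequence of its tasks delivers the whole gain. Without convexity, the cost is linear in the number of tasks.

Three questions remain open: the exact exponent between Theorems 3.4 and 4.5, the sharp dependence on $\alpha$ as $\alpha\to1$, and the cost of adapting to unknown radii.

## References

E. Abbe, E. Cornacchia, and A. Lotfi. Provable advantage of curriculum learning on parity targets with mixed inputs. *NeurIPS*, 2023.

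R. Arora, Y. Wang, and K. Zhang. When does curriculum learning help? A theoretical perspective. *NeurIPS*, 2025.

H. Asi, Y. Carmon, A. Jambulapati, Y. Jin, and A. Sidford. Stochastic bias-reduced gradient methods. *NeurIPS*, 2021.

Y. Bengio, J. Louradour, R. Collobert, and J. Weston. Curriculum learning. *ICML*, 2009.

J. Bolte, A. Daniilidis, O. Ley, and L. Mazet. Characterizations of Łojasiewicz inequalities: subgradient flows, talweg, convexity. *Transactions of the AMS*, 2010.

E. Campagne, Y. Amara-Ouali, Y. Goude, M. Mougeot, and A. Kalogeratos. Cascaded transfer: Learning many tasks under budget constraints. arXiv:2601.21513, 2026.

L. Chen, J. Li, and M. Qiao. Towards instance optimal bounds for best arm identification. *COLT*, 2017.

O. Cohen, R. Meir, and N. Weinberger. Statistical curriculum learning: An elimination algorithm achieving an oracle risk. arXiv:2402.13366, 2024.

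J. Cutler, D. Drusvyatskiy, and Z. Harchaoui. Stochastic optimization under distributional drift. arXiv:2108.07356, 2021.

G. Denevi, C. Ciliberto, R. Grazzi, and M. Pontil. Learning-to-learn stochastic gradient descent with biased regularization. *ICML*, 2019.

M. Gargiani, A. Zanelli, Q. Tran-Dinh, M. Diehl, and F. Hutter. Convergence analysis of Homotopy-SGD for non-convex optimization. arXiv:2011.10298, 2020.

N. Harvey, C. Liaw, Y. Plan, and S. Randhawa. Tight analyses for non-smooth stochastic gradient descent. *COLT*, 2019.

E. Kaufmann, O. Cappé, and A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. *JMLR*, 2016.

A. Pentina, V. Sharmanska, and C. Lampert. Curriculum learning of multiple tasks. *CVPR*, 2015.

N. Rajaraman, A. Huang, M. Dudík, R. Schapire, D. Foster, and A. Krishnamurthy. Learning to reason with curriculum II: Compositional generalization. arXiv:2606.27721, 2026.

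R. T. Rockafellar and R. Wets. On the interchange of subdifferentiation and conditional expectation for convex functionals. *Stochastics*, 1982.

S. Shalev-Shwartz and S. Ben-David. *Understanding Machine Learning*. Cambridge University Press, 2014.

M. Struwe. The existence of surfaces of constant mean curvature with free boundaries. *Acta Mathematica*, 1988.

Z. Xu and A. Tewari. On the statistical benefits of curriculum learning. *ICML*, 2022.

T. Yang and Q. Lin. RSG: Beating subgradient method without smoothness and strong convexity. *JMLR*, 2018.

## A Missing Proofs in Section 3

Write $f=F_t/\rho_t$ for the task under discussion. We use three standard facts about proximal maps.

- $p=P_{t,\lambda}(x)$ if and only if $(x-p)/\lambda\in\partial f(p)$.
- $P_{t,\lambda}$ is nonexpansive.
- $f(P_{t,\lambda}(x))$ is at most $f(x)$ and is nonincreasing in $\lambda$.

*Proof of Lemma 3.1.* By (1) and induction, every set $\{F_t\le\alpha\epsilon\}$ is nonempty. Also,
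$$\{F_{t(u)}\le\alpha\epsilon\}\subseteq C_u\subseteq\{F_{t(u)}\le\epsilon\}.$$
Within one task, $C_u$ grows as $u$ decreases. If $t(u)=t-1$ and $t(u')=t$, then (1) puts every point of $C_u$ within $r_t$ of $C_{u'}$. Hence
$$\psi(u',x)\le\operatorname{dist}(x,C_u)+r_t+R_{t+1}=\psi(u,x).$$
This proves monotonicity. The assumption on the first task gives $\psi(W_1,w_0)\le r_1+R_2=R_1$. The other claims are immediate. □

*Proof of Lemma 3.2.* Almost every $u$ is interior to a task's interval and is a point of differentiability of the monotone function $\psi(\cdot,x)$. Fix such a $u$, let $t=t(u)$, and denote the derivative by $\psi'(u)$. We first show that
$$p\in C_u,\qquad\text{or}\qquad \psi'(u)>0\ \text{ and }\ \operatorname{dist}(p,C_u)\le\operatorname{dist}(x,C_u)-\frac{\beta\lambda}{\psi'(u)}.\tag{5}$$

If $x\in C_u$, then $p\in C_u$. Otherwise let $y$ be the projection of $x$ on $C_u$, and put $\Delta=\|x-y\|$ and $e=(x-y)/\Delta$. The level defining $C_u$ is strictly above $\inf F_t=0$, so Slater's condition holds. The constraint is therefore active at $y$, and $se\in\partial f(y)$ for some $s>0$.

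For small $\xi>0$, every $w\in C_{u+\xi}$ satisfies
$$s\langle e,w-y\rangle\le f(w)-f(y)\le-\beta\xi .$$
Thus $\|x-w\|\ge\langle e,x-w\rangle\ge\Delta+\beta\xi/s$, which gives $\psi'(u)\ge\beta/s$.

If $\lambda s>\Delta$, then $y=P_{t,\Delta/s}(x)$ with $\Delta/s<\lambda$. So $f(p)\le f(y)$ and $p\in C_u$. If $\lambda s\le\Delta$, we use $y=P_{t,\lambda}(y+\lambda se)$ and nonexpansiveness to get
$$\|p-y\|\le\|x-y-\lambda se\|=\Delta-\lambda s\le\Delta-\beta\lambda/\psi'(u).$$
This proves (5). With Lemma 3.1, it gives the first claim:
$$\psi(v,p)\le\psi(u,p)\le\psi(u,x)\le\psi(v+h,x).\tag{6}$$

Now let $E=\{u\in[v,v+h]:\psi(u,x)>\psi(v+h,x)-D\}$. If $u\notin E$, then (6) gives (4). If $\psi'(u)\le D/(qh)$, then (5) gives $\psi(u,p)\le\max\{\psi(u,x)-D,\ R_{t(u)+1}\}$, and (4) again follows.

The set $E$ is an interval on which $\psi(\cdot,x)$ increases by at most $D$, so $\int_E\psi'\le D$. Hence $\{u\in E:\psi'(u)>D/(qh)\}$ has measure at most $qh$. □

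*Proof of Lemma 3.3.* Let $p=P_{t,\lambda}(x)$ and $g_*=(x-p)/\lambda\in\partial f(p)$, so that $\|g_*\|\le1$. For each implementation we exhibit vectors $g_k$ of norm at most one such that $S_k=\sum_{i\le k}(g_*-g_i)$ satisfies
$$\|\widehat w-p\|\le\lambda\|S_n\|/n,\qquad \mathbb E\big[\langle S_{k-1},g_*-g_k\rangle\mid z_1,\dots,z_{k-1}\big]\le0 .\tag{7}$$

For SGD, take its own subgradients. Then $S_k=k(y_{k+1}-p)/\lambda$. The conditional mean of $g_k$ lies in $\partial f(y_k)$, so (7) follows from the monotonicity of $\partial f$.

For RERM, subdifferentiation commutes with expectation for finite convex integrands [Rockafellar and Wets, 1982]. So there is a measurable $g(z)\in\rho_t^{-1}\partial\ell_t(z;p)$ with mean $g_*$. Take $g_k=g(z_k)$. The point $p$ is the RERM solution for the center $p+\frac\lambda n\sum_kg_k=x-\lambda S_n/n$. Nonexpansiveness of the empirical proximal map gives (7).

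In both cases,
$$\|S_k\|^2\le\|S_{k-1}\|^2+2\langle S_{k-1},g_*-g_k\rangle+4 .$$
Given the past, the middle term has nonpositive mean and lies in an interval of length $4\|S_{k-1}\|$. For $\theta>0$, Hoeffding's lemma gives
$$\mathbb Ee^{\theta\|S_k\|^2}\le e^{4\theta}\,\mathbb Ee^{(\theta+2\theta^2)\|S_{k-1}\|^2}.$$
The numbers $\theta_k=1/(2(n+k))$ satisfy $\theta_k+2\theta_k^2\le\theta_{k-1}$. Iterating yields
$$\mathbb Ee^{\|S_n\|^2/(4n)}\le\exp\Big(4\sum_{k=1}^n\theta_k\Big)\le e^{2\ln2}=4.\qquad\square$$

*Proof of Theorem 3.4.* Let $Q=T^{1/(k+1)}\ge2$, $v_i=W_1/Q^i$ and $x_0=w_0$. We maintain $\psi(v_i,x_i)\le3Tr/Q^i$.

For $i=1,\dots,k-1$, apply Lemma 3.2 to $x_{i-1}$ on $[v_i,2v_i]$, with $D=3Tr/Q^{i-1}$ and $q=1/(16k)$. We have $2v_i\le v_{i-1}$ and $R_{t(2v_i)+1}\le2Tr/Q^i$. Thus $\psi(v_i,p)\le2Tr/Q^i$, except with probability $q$.

The corresponding regularization parameter is $\lambda=144\beta^{-1}kQ^2\sqrt{n_\star}\cdot Tr/Q^i$. By Lemma 3.3, Fit with $O(\beta^{-2}k^2Q^4n_\star\ln(2k))$ examples returns a point $x_i$ within $Tr/Q^i$ of $p$, except with probability $q$. This maintains the invariant.

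With probability at least $7/8$, we therefore obtain $\operatorname{dist}(x_{k-1},C_0)\le3Q^2r$, where $C_0=\{F_T\le(\alpha+\beta)\epsilon\}$. Run projected SGD for the target on the ball of radius $3Q^2r$ around $x_{k-1}$. After $n$ steps, the averaged iterate has expected suboptimality over this ball at most $3Q^2r\rho/\sqrt n$ [Shalev-Shwartz and Ben-David, 2014, Chapter 14].

By Markov's inequality, $n=O(\beta^{-2}Q^4n_\star)$ makes the suboptimality at most $\beta\epsilon$ with probability at least $7/8$. Then $F_T\le(\alpha+2\beta)\epsilon=\epsilon$. □

## B Missing Proofs in Section 4

### B.1 Missing Proofs in Section 4.1

**Lemma B.1.** Let $I$ be a set of indices and let $(c_j)_{j\ge0}$ be positive. Suppose each $j$ has an index $i=i(j)\in I$ with $i\le j$ and $c_j\le K2^{-(j-i)}a_i$. Then $H_\delta(c)\le4K\,H_\delta(a|_I)$.

*Proof.* Let $(\delta_i)_{i\in I}$ attain the minimum in (3) for $a|_I$. Give index $j$ the budget $2^{-(j-i(j))-1}\delta_{i(j)}$. These budgets sum to at most $\delta$, so
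$$H_\delta(c)\le K\sum_{i\in I}a_i\sum_{l\ge0}2^{-l}\Big(\ln\frac1{\delta_i}+(l+1)\ln2\Big)=K\sum_{i\in I}a_i\Big(2\ln\frac1{\delta_i}+4\ln2\Big).$$
The claim follows because $\delta_i\le1/4$. □

*Proof of Theorem 4.1.* **Correctness.** We maintain $\psi(U_j,x)\le4L_j$ at the start of stage $j$. For $j=0$ this follows from Lemma 3.1, since $U_0=W_1$.

Fix a stage and write $m=m_j$. Its cells have length $h=U_j/(4m)$. The value $\lambda_j$ is the one prescribed by Lemma 3.2 for $D=12L_j/m$ and $q=1/2$. Every $u\le U_j$ has $t(u)\ge\tau_j$, and hence $R_{t(u)+1}\le L_j$.

Let $\psi_0$ be the potential at the start of the stage. Let $\psi_i$ be the potential of the updated iterate at the left end of the $i$-th cell processed. Let $G_i$ indicate that (4) holds in that cell, and let $e_i$ be the distance from the output of Fit to the proximal point. Lemmas 3.1 and 3.2 give
$$\psi_i\le\max\{\psi_{i-1}-DG_i,\ L_j\}+e_i .$$
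By induction,
$$\psi_m\le\max\Big\{\psi_0-D\sum_iG_i,\ L_j\Big\}+\sum_ie_i .\tag{8}$$

Given the past, each $G_i$ equals one with probability at least $1/2$. By the Azuma–Hoeffding inequality, $\sum_iG_i\ge m/4$ except with probability $e^{-m/8}$.

Applying Lemma 3.3 conditionally gives $\mathbb E\exp\big(\sum_in_je_i^2/(4\lambda_j^2)\big)\le4^m$. So, except with probability $(4/e^4)^m$, we have $\sum_ie_i^2\le16m\lambda_j^2/n_j$. In that case Cauchy–Schwarz gives
$$\sum_ie_i\le4m\lambda_j/\sqrt{n_j}\le L_j .$$

The two failure probabilities total at most $2e^{-m/8}\le\delta_j$. Outside these events, (8) gives $\psi_m\le2L_j=4L_{j+1}$. Since $U_{j+1}\le\frac34U_j$, the invariant passes to the next stage.

With probability at least $1-\delta$, the output therefore satisfies
$$\operatorname{dist}(x,C_0)=\psi(0,x)\le4L_J\le\beta\epsilon/\rho_T .$$
Hence $F_T(x)\le(\alpha+2\beta)\epsilon=\epsilon$.

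**Cost.** We first check that rounding is harmless for $j<J$. If $\tau_j=T$, then $U_j\le\epsilon/\rho_T<4L_j/\beta$. If $\tau_j=t<T$, then (2) gives $L_j>R_{t+1}\ge W_t\ge U_j$. In both cases $b_j/\beta^2\ge1/16$. Therefore
$$\sum_{j<J}m_jn_j=O\Big(\beta^{-2}\sum_jb_j\ln\frac1{\delta_j}\Big)=O\big(\beta^{-2}H_\delta(b)\big).$$
By definition, $b_j=\max_{i\le j}2^{-(j-i)}a_i$. Lemma B.1 gives $H_\delta(b)\le4H_\delta(a)$.

**Uniform case.** Here $V_j=\lceil2^{-j}T\rceil\epsilon/\rho$, so
$$\tfrac14n_\star\le a_j\le n_\star\ \ \text{if }2^j\le T,\qquad a_j=(2^{-j}T)^2n_\star\ \ \text{if }2^j>T.\tag{9}$$
It follows that $a_j\le b_j\le n_\star$ and $\sum_jb_j\le2\sum_ja_j=O(\Lambda n_\star)$. There are at most $\Lambda$ stages with $2^j\le T$, and each has $m_j=O(\ln(\Lambda/\delta))$. All later stages visit only the target. □

### B.2 Missing Proofs in Section 4.2

We use the change-of-measure inequality of Kaufmann et al. [2016, Lemma 1]. Take two curricula with the same losses and mutually absolutely continuous distributions $\mathcal D_t,\mathcal D_t'$. Suppose the learner stops almost surely, after drawing $N_t$ examples from task $t$. For any event determined by its run, with probabilities $p$ and $p'$ under the two curricula,
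$$\sum_t\mathbb E[N_t]\,\mathrm{KL}(\mathcal D_t\|\mathcal D'_t)\ge\mathrm{kl}(p,p').\tag{10}$$
The expectation is under the first curriculum, and $\mathrm{kl}$ is the binary relative entropy. If $p\ge3/4$ and $p'\le1/4$, then
$$\mathrm{kl}(p,p')\ge\tfrac34\ln\tfrac1{p'}-\ln2\ge\tfrac14\ln\tfrac1{p'}.\tag{11}$$

In all lower bounds we take $w_0=0$ and assume that the cost is finite. The three convex lower bounds come from one construction.

**Lemma B.2.** Let $I$ be a finite set, with a task index $\tau_i$ for each $i\in I$. For $t\ge\tau_i$, let $r_{t,i}\ge0$ and $\gamma_{t,i},\nu_{t,i}>0$ satisfy
$$\sum_ir_{t,i}\le\frac{r_t}2,\qquad\sum_i\nu_{t,i}^2\le\frac{\rho_t^2}{16},\qquad\eta_{t,i}:=\frac{\epsilon}{\gamma_{t,i}\nu_{t,i}}\le\frac12,\qquad\sum_{t\ge\tau_i}(r_{t,i}-\gamma_{t,i})>0 .$$
Here sums over $i$ range over those with $\tau_i\le t$. Then there are convex curricula in $\mathbb R^I$, indexed by $\sigma\in\{\pm1\}^I$, with common losses and the following properties.

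(a) Each satisfies the $(r,\alpha)$ condition with $\alpha=0$, and hence with every $\alpha$.

(b) Under $\sigma$, $F_T(w)\le\epsilon$ implies $\sigma_iw_i>0$ for all $i$.

(c) Let $\sigma^i$ be $\sigma$ with sign $i$ flipped. The KL divergence between the task-$t$ distributions for $\sigma$ and $\sigma^i$ is zero if $t<\tau_i$, and at most $4\eta_{t,i}^2$ otherwise.

*Proof.* Choose $t_i\in[\tau_i,T]$ to maximize $\sum_{s\ge t_i}(r_{s,i}-\gamma_{s,i})$. This sum is positive, and by maximality all its initial partial sums are nonnegative. Call $i$ *active* at time $t$ if $t\ge t_i$. For active $i$, set
$$c_{t,i}=r_{t,i}+\sum_{s=t_i}^{t-1}(r_{s,i}-\gamma_{s,i})\ \ge0 .$$
Let $\Pi_t$ be the projection on the inactive coordinates. An example consists of independent signs $z_i$, one for each active $i$, with means $\sigma_i\eta_{t,i}$. The loss is
$$\ell_t(z;w)=\frac{\rho_t}2\|\Pi_tw\|+\sum_{i\text{ active}}\Big[\frac{\epsilon}{\gamma_{t,i}}\big(|w_i|-c_{t,i}\big)_+-\nu_{t,i}z_iw_i\Big].$$
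It is convex. Since $\epsilon/\gamma_{t,i}\le\nu_{t,i}/2$, its Lipschitz constant is at most $\rho_t/2+\frac32\cdot\rho_t/4\le\rho_t$. The excess risk is
$$F_t(w)=\frac{\rho_t}2\|\Pi_tw\|+\sum_{i\text{ active}}\frac{\epsilon}{\gamma_{t,i}}\max\{0,\ c_{t,i}-\sigma_iw_i,\ -2\sigma_iw_i\}.$$
It vanishes when $\Pi_tw=0$ and $\sigma_iw_i\ge c_{t,i}$ for all active $i$.

(a) Suppose $F_{t-1}(w)\le\epsilon$. Then $\|\Pi_{t-1}w\|\le2\epsilon/\rho_{t-1}\le r_t/2$ by (2). Moreover, every $i$ active at time $t-1$ has
$$\sigma_iw_i\ge c_{t-1,i}-\gamma_{t-1,i}=c_{t,i}-r_{t,i}.$$
Set to zero the coordinates inactive at time $t-1$. Then add $\sigma_ir_{t,i}$ to every coordinate active at time $t$. The total movement is at most $r_t$. A newly active coordinate has $c_{t,i}=r_{t,i}$, so the resulting point has $F_t=0$. The same move from $w_0=0$ handles $t=1$.

(b) If $F_T(w)\le\epsilon$, then $\sigma_iw_i\ge c_{T,i}-\gamma_{T,i}=\sum_{s\ge t_i}(r_{s,i}-\gamma_{s,i})>0$.

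(c) Only the law of $z_i$ changes. For $\eta\le1/2$, signs with means $\eta$ and $-\eta$ have divergence $\eta\ln\frac{1+\eta}{1-\eta}\le4\eta^2$. □

*Proof of Theorem 4.2.* **Choice of scales.** Group the indices $j$ by the value of $\lfloor\log_2(W_1/V_j)\rfloor$. Let $I$ consist of the least index in each group. Then $|I|\le\min\{T,\ 1+\log_2(W_1/W_T)\}\le d$. The losses will ignore any extra coordinates.

If $j$ is in the group of $i\in I$, then $V_j>V_i/2$, so $a_j\le4\cdot4^{-(j-i)}a_i$. Lemma B.1 gives
$$H_\delta(a)\le16\,H_\delta(a|_I).\tag{12}$$
For $i\in I$ with $i\ge1$ we have $\tau_{i-1}<\tau_i$, so $R_{\tau_i}<L_{i-1}=2L_i$. The bound $R_{\tau_i}<2L_i$ also holds for $i=0$. By (2),
$$\sqrt{a_i}\ge\frac{R_{\tau_i}}{2W_{\tau_i}}\ge256\qquad(i\in I).\tag{13}$$

For $t\ge\tau_i$ let $\theta_{t,i}=W_t/V_i\le1$. The $V_i$ with $i\in I$ lie in distinct dyadic ranges, so for every $t$,
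$$\sum_{i\in I:\ \tau_i\le t}\theta_{t,i}^{1/2}\le1+\sum_{l\ge0}2^{-l/2}<5 .\tag{14}$$

**The hard family.** Apply Lemma B.2 with
$$r_{t,i}=\tfrac12\,\mathrm{length}\big((R_{t+1},R_t]\cap(L_{i+1},L_i]\big),\qquad\gamma_{t,i}=\frac{L_i\,\epsilon}{10V_i\rho_t}\,\theta_{t,i}^{-1/2},\qquad\nu_{t,i}=\frac{\rho_t}{10}\,\theta_{t,i}^{1/4}.$$
Its first hypothesis holds because the intervals $(L_{i+1},L_i]$ are disjoint. The second follows from (14). The third follows from (13), because
$$\eta_{t,i}=100\,\theta_{t,i}^{1/4}/\sqrt{a_i}.\tag{15}$$
For the fourth, $\sum_{t\ge\tau_i}r_{t,i}=L_i/4$, whereas
$$\sum_{t\ge\tau_i}\gamma_{t,i}=\frac{L_i}{10\sqrt{V_i}}\sum_{t\ge\tau_i}\frac{W_t-W_{t+1}}{\sqrt{W_t}}\le\frac{L_i}{10\sqrt{V_i}}\int_0^{V_i}\frac{du}{\sqrt u}=\frac{L_i}5 .$$

**Change of measure.** Let $\delta_i(\sigma)$ be the probability under $\sigma$ that the output has sign pattern $\sigma^i$. By (b), these events are disjoint failures, so $\sum_i\delta_i(\sigma)\le\delta$. Under $\sigma^i$, the same event has probability at least $3/4$. By (10), (11) and (c),
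$$\sum_{t\ge\tau_i}4\eta_{t,i}^2\,\mathbb E_{\sigma^i}[N_t]\ge\frac14\ln\frac1{\delta_i(\sigma)}.$$
Multiply by $a_i$, sum over $i\in I$, and average over uniform $\sigma$. Write $\bar N_t$ for the average of $\mathbb E_\sigma N_t$. Since $\sigma^i$ is also uniform, (15) and (3) give
$$4\cdot10^4\sum_t\bar N_t\sum_{i\in I:\ \tau_i\le t}\theta_{t,i}^{1/2}\ \ge\ \tfrac14H_\delta(a|_I).$$
By (14) and (12), $\sum_t\bar N_t=\Omega(H_\delta(a))$. □

*Proof of Corollary 4.3.* The first claim combines Theorems 4.1 and 4.2. Let $A=\sum_ja_j$. By (3) and (12),
$$A\ln\tfrac1\delta\le H_\delta(a)\le16A\ln\tfrac{|I|}\delta .\tag{16}$$

In the uniform case, $|I|\le\Lambda$ and $A=O(\Lambda n_\star)$, which gives the upper bound. By (9), the first $M=\lfloor\log_2T\rfloor+1$ terms $a_j$ are at least $n_\star/4$. So (3) gives $H_\delta(a)\ge\frac14n_\star M\ln(M/\delta)$.

In general, define $V(L)=W_t$ for $L\in(R_{t+1},R_t]$. Then
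$$\int_0^{R_1}\frac{L\,dL}{V(L)^2}=\sum_t\frac{r_t(R_t+R_{t+1})}{2W_t^2}\in[\Psi/2,\Psi].$$
On $(L_{j+1},L_j]$ we have $V_{j+1}\le V(L)\le V_j$. That interval therefore contributes between $\frac38a_j$ and $\frac32a_{j+1}$ to the integral. Hence $\frac38A\le\Psi\le3A$. Substituting into (16), with $|I|\le T$, completes the proof. □

### B.3 Missing Proofs in Section 4.3

*Proof of Theorem 4.4.* Let $\Gamma=\sum_{t\in S}\epsilon/\rho_t$. Apply Lemma B.2 with a single coordinate $i$, with $\tau_i=1$, and with
$$r_{t,i}=\frac{r_t}2,\qquad\nu_{t,i}=\frac{\rho_t}4,\qquad\gamma_{t,i}=\frac\epsilon{\rho_t}\Big(8+\frac{R_1}{4\Gamma}\mathbf 1[t\in S]\Big).$$
By (2), $\sum_t\gamma_{t,i}=8W_1+R_1/4<R_1/2$. Also $\eta_{t,i}\le1/2$ for all $t$, and $\eta_{t,i}\le16\Gamma/R_1$ for $t\in S$.

By (b), a correct learner identifies the sign with probability at least $1-\delta$. Then (10), (11) and (c) give
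$$1024\,(\Gamma/R_1)^2\sum_{t\in S}\mathbb EN_t\ge\tfrac14\ln\tfrac1\delta.\qquad\square$$

*Proof of Theorem 4.5.* Let $l=(\log_2T)/(16k)$. If $l<2$, then $T^{1/(32k)}<2$, and the claim follows from Theorem 4.2 and (9). Assume $l\ge2$, and use the hard family from the proof of Theorem 4.2 with uniform $\sigma$. In the uniform case $V_{j+1}\ge V_j/2$, so no dyadic range is skipped and $|I|\ge\log_2T$.

Call task $t$ *close* to $i\in I$ if $t\ge\tau_i$ and $\theta_{t,i}\ge2^{-l}$. Each task is close to at most $l+2\le2l$ indices. Hence there is an $i$ for which the learner visits a close task with probability at most $2lk/\log_2T=1/8$.

Modify the learner to halt and guess $+1$ just before such a visit. If no such visit occurs, it guesses the sign of $\widehat w_i$. The guess equals $\sigma_i$ with probability at least $5/8$. Therefore
$$\mathbb P_\sigma(\text{guess}=\sigma_i)-\mathbb P_{\sigma^i}(\text{guess}=\sigma_i)$$
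is at least $1/4$ on average over $\sigma$. By Pinsker's and Jensen's inequalities, the right side of (10) is at least $1/8$ on average.

By (15), each example seen by the modified learner contributes at most $4\cdot10^4\cdot2^{-l/2}/a_i$ to the left side. By (13), $a_i\ge n_\star/4$. The cost is thus $\Omega(n_\star2^{l/2})=\Omega(n_\star T^{1/(32k)})$. □

## C Missing Proofs in Section 5

*Proof of Theorem 5.1.* **Separated trajectories.** Choose $u_1,\dots,u_T\in[0,1]^2$ one at a time so that
$$\|u_s-u_{s'}\|_\infty\ge\tfrac14|s-s'|^{-2/3}\qquad(s\ne s').$$
This is possible because the squares excluded at each step have total area at most $\frac14\sum_{h\ge1}h^{-4/3}<1$.

Put $b=r/32$, $c_{t,0}=0$ and $b_{t,0}=b$. For $1\le s\le t$, with $k=t-s+1$, put
$$c_{t,s}=\frac{rk}4\,(1,u_s)\in\mathbb R^3,\qquad b_{t,s}=b\,k^{3/5}.$$
We claim that for each $t$, the open balls with centers $c_{t,s}$ and radii $b_{t,s}$, $0\le s\le t$, are disjoint. It suffices to show that each $c_{t,s}$ with $s\ge1$ is at distance at least $2b_{t,s}=\frac r4\cdot\frac14k^{3/5}$ from every other center.

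This is clear for the origin. For $s'\ge1$ with $h=|s-s'|>0$, comparing coordinates gives
$$\|c_{t,s}-c_{t,s'}\|\ge\frac r4\max\Big\{h,\ \frac k4h^{-2/3}-h\Big\}.$$
If $h\ge\frac14k^{3/5}$, the first term suffices. Otherwise the second term exceeds $(4^{-1/3}-\frac14)k^{3/5}\ge\frac14k^{3/5}$. This proves the claim.

**The curricula.** An example of task $t$ is a vector $z$ of $t$ independent signs. With $d_0=4\epsilon$ and $d_s=2\epsilon$ for $s\ge1$, let
$$\ell_t(z;w)=-\sum_{s=0}^td_s\Big(1-\frac{\|w-c_{t,s}\|}b\Big)_+-\frac\rho2\sum_{s=1}^tz_s\big(b_{t,s}-\|w-c_{t,s}\|\big)_+ .$$
The loss is continuous and vanishes outside the disjoint balls. On each ball its Lipschitz constant is at most $4\epsilon/b+\rho/2\le\rho$, by (2). So it is $\rho$-Lipschitz.

In curriculum $0$, all signs are unbiased. In curriculum $s\ge1$, the only change is that for $t\ge s$ the sign $z_s$ has mean
$$\eta_{t,s}=\frac{8\epsilon}{\rho\,b_{t,s}}=\frac{256}{\sqrt{n_\star}\,(t-s+1)^{3/5}}\le\frac12 .$$

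In a task with no biased sign, the population risk has minimum $-4\epsilon$ at the origin. It is at least $-2\epsilon$ at distance $b$ or more from the origin. In a task with sign $s$ biased, the risk has minimum $-6\epsilon$ at $c_{t,s}$. It is at least $-4\epsilon$ at distance $b$ or more from $c_{t,s}$.

In both cases, $F_t(w)\le\epsilon$ forces $w$ to lie at distance less than $b$ from the minimizer. The minimizer starts at $w_0=0$ and moves by at most $\sqrt3r/4$ per step. Since $b+\sqrt3r/4<r$, every curriculum satisfies the $(r,\alpha)$ condition with $\alpha=0$.

**Change of measure.** The event $\|\widehat w\|<b$ has probability at least $3/4$ in curriculum $0$, and at most $\delta$ in each curriculum $s\ge1$. The divergence of an unbiased sign from a sign with mean $\eta\le1/2$ is $-\frac12\ln(1-\eta^2)\le\eta^2$. By (10) and (11), for every $s\ge1$,
$$\frac{2^{16}}{n_\star}\sum_{t\ge s}\frac{\mathbb E_0N_t}{(t-s+1)^{6/5}}\ge\frac14\ln\frac1\delta .$$
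Summing over $s=1,\dots,T$ and using $\sum_{k\ge1}k^{-6/5}<6$ gives
$$\sum_t\mathbb E_0N_t\ge\frac{Tn_\star\ln(1/\delta)}{24\cdot2^{16}}.\qquad\square$$
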